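# UPDATING THE MULTIPLIERS IN AN EXACT PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty function of Huyer and Neumaier accepts Lagrange multiplier estimates either additively, as shifts, or multiplicatively, as weights of the constraints. For smooth convex programs on a bounded box, we study the methods that update these estimates while the penalty parameter keeps an arbitrary positive value. If a multiplier exists, additive updates started at zero give an exact solution after logarithmically many steps. Under the Mangasarian–Fromovitz condition, multiplicative updates (safeguarded against zero weights) terminate, too. But if the additional variable of the penalty function is penalized linearly, their worst-case number is Ackermannian in the number of constraints, even for an inverse polynomial feasibility tolerance. If its square root is penalized instead, a doubly exponential bound holds.

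**Key words.** convex programming, exact penalty function, method of multipliers, finite termination, Dikin ellipsoid, Dickson's lemma, Ackermann function

**AMS subject classifications.** 90C25, 90C30, 90C60

## 1. Introduction.

The method of multipliers [2, 16] alternates between minimizing an augmented Lagrangian and correcting an estimate of the Lagrange multipliers. For convex programs it converges with any fixed penalty parameter, but finite termination is guaranteed only under additional hypotheses such as polyhedrality or a sharp dual maximum [1, 6]. An exact penalty function needs just one minimization, but its parameter must exceed a threshold that is not known in advance.

Huyer and Neumaier [10] introduced a penalty function with features of both approaches. It contains an additional variable $\varepsilon$, penalized by a term $\sigma\beta(\varepsilon)$, and under regularity assumptions it is exact for large $\sigma$. An estimate $\lambda$ of the multipliers of the constraints $F_i(x)=0$ can enter its measure of constraint violation in two ways,

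$$\Delta=\sum_{i=1}^m(\varepsilon\lambda_i-F_i(x))^2\qquad\text{or}\qquad\Delta=\sum_{i=1}^m(\varepsilon-\lambda_iF_i(x))^2 .$$

We call the first form *additive* and the second *multiplicative*. The second is the one to which [10, section 2] gives an augmented Lagrangian interpretation, and it is independent of the scaling of the constraints.

In [10] the estimate is never changed. Later algorithms increase $\sigma$ [19], and Dolgopolik [5] showed that a fixed shift can raise or lower the threshold for $\sigma$. It seems not to have been asked whether one may instead fix $\sigma$ and update $\lambda$. For convex programs and exactly solved subproblems we prove the following, for every $\sigma>0$.

- Started at zero, the additive method finds an exact solution after at most $\log_2(1+\|\lambda^*\|^2/(2\sigma\beta_1))$ updates. Here $\lambda^*$ is any multiplier and $\beta_1>0$ is a lower bound for $\beta'$. This bound is best possible.
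- Under the Mangasarian–Fromovitz condition and with a safeguard against zero weights, the multiplicative method also finds an exact solution after finitely many updates. For $\beta(\varepsilon)=\sqrt\varepsilon$ their number has a doubly exponential bound.
- For $\beta(\varepsilon)=\varepsilon$, the multiplicative method can need a number of updates that outgrows every primitive recursive function of $m$, merely to reduce the constraint violation to an inverse polynomial in $m$. Our lower and upper bounds both lie at levels of the Ackermann hierarchy proportional to $m$.

The last statement is the main result. In the examples, the estimates start within a polynomial factor of the true multipliers, always have the right signs, and change by bounded factors. The partial derivatives of the objective are bounded by an absolute constant, but no bound is imposed on its second derivatives. We do not know whether the bound for $\beta(\varepsilon)=\sqrt\varepsilon$ is of the right order.

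The basic observation is that an update essentially maximizes the dual function over an ellipsoid around the current estimate. In the additive case this is a ball. The method is then related to the ball-proximal point method of Gruntkowska et al. [9], which terminates once the squared radii add up to the squared initial distance from a solution. It is also related to methods for sharp augmented Lagrangians [8], which increase a penalty parameter explicitly.

In the multiplicative case one obtains the ellipsoid of Dikin's affine scaling method [4, 15], but with a radius above $\sqrt m$ rather than below one. Ordinary affine scaling can follow exponentially many edges of a polytope [14] or converge to a nonoptimal point [18]. With the large radius, termination follows from the principle behind Dickson's lemma [3], whose quantitative forms are known to be Ackermannian [7, 12]. The difficulty is to realize such long sequences by a convex program, since each update imposes a linear inequality on all later estimates.

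Section 2 defines the update and derives the inequality on which the upper bounds rest. Sections 3 and 4 treat the additive and the multiplicative method. Section 5 contains a combinatorial construction, which section 6 turns into convex programs that prove the lower bound. Section 7 extends the upper bounds to convex inequality constraints.

**Notation.** Products, quotients, and inequalities of vectors are taken componentwise, and $e=(1,\dots,1)^T$. A norm without subscript is Euclidean, and $B[\lambda;R]$ is the closed ball with center $\lambda$ and radius $R$. With $A^{[t]}$ denoting the $t$-fold iterate of a function $A$, the *Ackermann hierarchy* is

$$A_0(t)=t+1,\qquad A_{j+1}(t)=A_j^{[t]}(t)\qquad(t\ge2).$$

Thus $A_1(t)=2t$ and $A_2(t)=2^tt$. The values increase with $j$ and $t$, and $j\mapsto A_j(2)$ eventually exceeds every primitive recursive function.

## 2. The multiplier update.

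We consider the problem

$$\begin{array}{ll}\min&f(x)\\ \text{s.t.}&x\in X,\quad F(x)=0,\end{array}\tag{2.1}$$

where $X\subset\mathbb R^n$ is a compact box with nonempty interior, $f$ is convex and continuously differentiable near $X$, and $F:\mathbb R^n\to\mathbb R^m$ is affine. We assume that (2.1) is feasible. Its *multipliers* are the maximizers of the dual function

$$d(\nu):=\min_{x\in X}\,(f(x)-\nu^TF(x)).$$

Given a shift $w\in\mathbb R^m$ and a weight vector $\rho\in\mathbb R^m$ without zero components, put $\Delta:=\|\varepsilon w-\rho F(x)\|^2$. The penalty function of [10] is

$$f_\sigma(x,\varepsilon)=\begin{cases}f(x)&\text{if }\varepsilon=\Delta=0,\\[2pt] f(x)+\dfrac1{2\varepsilon}\cdot\dfrac{\Delta}{1-q\Delta}+\sigma\beta(\varepsilon)&\text{if }\varepsilon>0,\ q\Delta<1,\\[2pt] \infty&\text{otherwise.}\end{cases}\tag{2.2}$$

It is minimized over $X\times[0,\bar\varepsilon]$. The numbers $\sigma>0$, $q\ge0$, and $\bar\varepsilon>0$ are fixed. The function $\beta$ is continuous with $\beta(0)=0$, and on $(0,\bar\varepsilon]$ it is continuously differentiable with $\beta'\ge\beta_1>0$, as in [10, Theorem 2.1]. We write $s:=\sigma\beta_1$.

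The additive form has $(\rho,w)=(e,\lambda)$ and the multiplicative form has $(\rho,w)=(\lambda,e)$. In both cases $\rho w=\lambda$.

By a *minimizer* of $f_\sigma$ we mean any local minimizer with finite value. One exists, since $f_\sigma$ is lower semicontinuous and not identically infinite. If a minimizer $(x,\varepsilon)$ has $\varepsilon=0$, then $x$ is a local and hence a global solution of (2.1). If $\varepsilon>0$, we define

$$\theta:=1-q\Delta\in(0,1],\qquad r:=\frac{\varepsilon w-\rho F(x)}{\varepsilon\theta^2},\qquad\mu:=\rho r.\tag{2.3}$$

Since $\Delta=\varepsilon^2\theta^4\|r\|^2$, differentiation gives

$$\nabla_xf_\sigma=\nabla f(x)-F'(x)^T\mu,\qquad\frac{\partial f_\sigma}{\partial\varepsilon}=-\frac{\theta^3}2\|r\|^2+w^Tr+\sigma\beta'(\varepsilon).\tag{2.4}$$

Thus $\mu$ is the usual first order multiplier estimate.

**LEMMA 2.1.** *Let $(x,\varepsilon)$ be a minimizer of $f_\sigma$ with $\varepsilon>0$. Then*

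$$\tfrac12\theta^3\|r\|^2-w^Tr\ge\sigma\beta'(\varepsilon),\tag{2.5}$$

*with equality if $\varepsilon<\bar\varepsilon$, and for all $z\in\mathbb R^m$,*

$$d(\rho z)-d(\mu)\le\varepsilon(\theta^2r-w)^T(z-r)\le\varepsilon\left(\tfrac12\|z\|^2-w^Tz-\sigma\beta'(\varepsilon)\right).\tag{2.6}$$

*In particular, $d(\mu)>d(\lambda)$.*

*Proof.* The Kuhn–Tucker condition for $\varepsilon$ is (2.5). The conditions for $x$ show that $x$ minimizes the convex function $f-\mu^TF$ over $X$. Hence

$$d(\rho z)\le f(x)-(\rho z)^TF(x)=d(\mu)-(z-r)^T(\rho F(x)).$$

Since $\rho F(x)=\varepsilon(w-\theta^2r)$, this is the first inequality in (2.6).

The convex function $\psi(z)=\frac12\theta^2\|z\|^2-w^Tz$ satisfies $(\theta^2r-w)^T(z-r)\le\psi(z)-\psi(r)$. The second inequality now follows from $\theta\le1$ and (2.5). Taking $z=w$ gives the last assertion. ∎

*Remark.* Let $q=0$, $\beta(\varepsilon)=\varepsilon$, and $0<\varepsilon<\bar\varepsilon$. Then the lemma says that $\mu$ maximizes $d$ over the ellipsoid

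$$\{\nu\mid\|(\nu-\lambda)/\rho\|^2\le\|w\|^2+2\sigma\}.\tag{2.7}$$

This is the dual form of the elimination of $\varepsilon$ in [5]. In the multiplicative case, (2.7) is the Dikin ellipsoid of radius $\sqrt{m+2\sigma}$.

## 3. The additive case.

The *additive method* starts with $\lambda^0=0$. In iteration $k=0,1,\dots$ it finds a minimizer $(x^k,\varepsilon_k)$ of $f_\sigma$ for $(\rho,w)=(e,\lambda^k)$. If $\varepsilon_k=0$ it stops. Otherwise it makes the update $\lambda^{k+1}=\mu$, with $\mu$ from (2.3).

**THEOREM 3.1.** *If (2.1) has a multiplier $\lambda^*$, the additive method stops at a solution of (2.1) after at most*

$$\log_2\Big(1+\frac{\|\lambda^*\|^2}{2s}\Big)$$

*updates.*

*Proof.* Suppose that at least $K$ updates are made. By Lemma 2.1 the values $d(\lambda^k)$ increase. Let $j\le K$ and $d(\nu)\ge d(\lambda^j)$. For $k<j$, the first inequality in (2.6) and then (2.5) give

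$$(\theta_k^2\lambda^{k+1}-\lambda^k)^T\nu\ge\theta_k^2\|\lambda^{k+1}\|^2-(\lambda^k)^T\lambda^{k+1}\ge\tfrac12\theta_k^2\|\lambda^{k+1}\|^2+s,$$

or

$$\theta_k^2\left(\nu^T\lambda^{k+1}-\tfrac12\|\lambda^{k+1}\|^2\right)\ge\nu^T\lambda^k+s.$$

Since $\lambda^0=0$, induction shows that both sides are positive. We may therefore drop the factor $\theta_k^2\le1$. Summing over $k<j$ and using $\|\nu\|^2\ge2\nu^T\lambda^j-\|\lambda^j\|^2$, we obtain

$$\|\nu\|^2\ge S_j:=\sum_{k<j}\left(\|\lambda^k\|^2+2s\right).\tag{3.1}$$

The choice $\nu=\lambda^j$ gives $S_{j+1}\ge2S_j+2s$, so $S_K\ge2s(2^K-1)$. The choice $\nu=\lambda^*$, $j=K$ completes the proof. ∎

In the situation of (2.7), inequality (3.1) is the estimate of [9] mentioned in the introduction. A logarithmic count can also be had by doubling $\sigma$ repeatedly. The theorem shows that the updates achieve this by themselves, and its bound cannot be improved.

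**PROPOSITION 3.2.** *Let $q=0$ and $\beta(\varepsilon)=\varepsilon$. For every $\Lambda>0$ with $\Lambda^2>2\sigma(2^m-1)$ there is a linear program (2.1) with a multiplier of norm $\Lambda$ on which the additive method makes at least $m$ updates.*

*Proof.* Put $\lambda_i^*=\sqrt{2^i\sigma}$ for $i<m$, and choose $\lambda_m^*>\sqrt{2^m\sigma}$ such that $\|\lambda^*\|=\Lambda$. For small $t>0$ let $f(x)=x^T\lambda^*$, $F(x)=x$, and $X=\prod_{i=1}^m[-t^i,t^i]$. Then

$$d(\nu)=-\sum_it^i|\nu_i-\lambda_i^*|.$$

Put $\nu^k=(\lambda_1^*,\dots,\lambda_k^*,0,\dots,0)^T$. We show by induction on $k<m$ that $\lambda^k\to\nu^k$ as $t\to0$, and that $\varepsilon_k>0$ for small $t$.

If $\lambda^k\to\nu^k$, then $R_k^2:=\|\lambda^k\|^2+2\sigma$ tends to $2^{k+1}\sigma<\|\lambda^*-\nu^k\|^2$. Hence for small $t$ and all small $\varepsilon>0$,

$$f_\sigma(\varepsilon(\lambda^k-\lambda^*),\varepsilon)=\tfrac\varepsilon2\left(R_k^2-\|\lambda^*-\lambda^k\|^2\right)<0=f_\sigma(0,0),$$

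so $\varepsilon_k>0$. By (2.3) and (2.5), $\|x^k\|\ge\varepsilon_kR_k$, which gives $\varepsilon_k<\bar\varepsilon$ for small $t$. Thus $\lambda^{k+1}$ maximizes $d$ over $B[\lambda^k;R_k]$.

Let $k+1<m$ and $0<\eta<1$. For small $t$ this ball contains $\eta\nu^k+(1-\eta)\nu^{k+1}$, so $-d(\lambda^{k+1})\le\eta\lambda_{k+1}^*t^{k+1}+O(t^{k+2})$. Since $\eta$ is arbitrary, the first $k+1$ components of $\lambda^{k+1}$ tend to those of $\lambda^*$. In the limit they use up the radius, so the other components tend to zero. ∎

## 4. The multiplicative case.

A vanishing weight would remove a constraint from the penalty function, so here a safeguard is needed. Fix $\tau>0$ with

$$4\tau\max_{x\in X}\|F(x)\|_1\le s.\tag{4.1}$$

The *multiplicative method* starts with any $\lambda^0$ without zero components. In iteration $k$ it finds a minimizer $(x^k,\varepsilon_k)$ of $f_\sigma$ for $(\rho,w)=(\lambda^k,e)$. If $\varepsilon_k=0$ it stops. Otherwise it puts

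$$\lambda_i^{k+1}=\begin{cases}\mu_i&\text{if }|\mu_i|\ge\tau\varepsilon_k,\\ \tau\varepsilon_k&\text{otherwise.}\end{cases}\tag{4.2}$$

*Assumption.* Throughout this section we suppose the following.

$(\mathrm H_d)$ There is a number $M$ such that $\|\nu\|_\infty\le M$ whenever $d(\nu)\ge d(\lambda^0)$.

This is true if the Mangasarian–Fromovitz condition [11] holds at a feasible point. Indeed, $F(X)$ then contains a ball $B[0;\kappa]$ with $\kappa>0$, and $d(\nu)\le\max_Xf-\kappa\|\nu\|$.

**THEOREM 4.1.** *Under $(\mathrm H_d)$, the multiplicative method stops at a solution of (2.1) after finitely many updates.*

*Proof.* We have $\|\lambda^{k+1}-\mu\|_\infty\le2\tau\varepsilon_k$. By (4.1) and the definition of $d$, it follows that $d(\lambda^{k+1})\ge d(\mu)-s\varepsilon_k/2$. Together with (2.6) this gives

$$d(\lambda^kz)-d(\lambda^{k+1})\le\frac{\varepsilon_k}2\Big(\sum_iz_i(z_i-2)-\sigma\beta'(\varepsilon_k)\Big).$$

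Taking $z=e$ shows that the values $d(\lambda^k)$ increase. Hence $M$ bounds the components of all $\lambda^k$ and, by Lemma 2.1, of all vectors $\mu$.

For $l>k$ we take $z=\lambda^l/\lambda^k$ and find $\sum_iz_i(z_i-2)\ge\sigma\beta'(\varepsilon_k)$. If $\lambda^k$ and $\lambda^l$ have the same sign pattern, then $z>0$ and therefore

$$\max_i\frac{|\lambda_i^l|}{|\lambda_i^k|}\ge\max\Big(2,\sqrt{\sigma\beta'(\varepsilon_k)/m}\Big).\tag{4.3}$$

An infinite run would have a subsequence with constant sign pattern along which every $|\lambda_i^k|$ is monotone. Each $|\lambda_i^k|$ is then nonincreasing or has a finite positive limit, which contradicts (4.3). ∎

To count the updates we put

$$y_i^k:=\log_2\frac M{|\lambda_i^k|}\ge0,\qquad Y_k:=\max_iy_i^k.$$

The second half of the next proof is the standard decomposition argument for Dickson's lemma; cf. [7, 12].

**THEOREM 4.2.** *Assume $(\mathrm H_d)$. Let $0<\delta\le2/\tau$, and let $t\ge\max(m,2)$ be an integer with $2^t>Y_0+\log_2(2/(\tau\delta))$. Then $\|F(x^k)\|_\infty<\delta$ for some $k<A_{2m+3}(t)$.*

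*Proof.* Suppose that $\|F(x^k)\|_\infty\ge\delta$ for all $k<K$. For such a $k$, choose $i$ with $|F_i(x^k)|\ge\delta$. By (2.3),

$$\delta|\lambda_i^k|\le\varepsilon_k|1-\theta^2\mu_i/\lambda_i^k|\le2M\varepsilon_k/|\lambda_i^k|.$$

All components of $\lambda^{k+1}$ have modulus at least $\tau\varepsilon_k$, so $Y_{k+1}\le2Y_k+\log_2(2/(\tau\delta))$. Hence $Y_k<2^{t+k}$.

Let $a^k$ be the vector with components $\lfloor y_i^k\rfloor$. If $k<l$ and the sign patterns of $\lambda^k$ and $\lambda^l$ agree, then (4.3) gives $a_i^l<a_i^k$ for some $i$.

A *cell of dimension $j$* is specified by a sign pattern and by values for $m-j$ components of $a$. We maintain a family of cells covering the iterates not yet processed, starting with the $2^m$ cells of dimension $m$. At time $t+k$ we remove a cell containing iterate $k$. We replace it by all cells obtained from it by fixing one more component $i$ at a nonnegative integer below $a_i^k$. The later iterates remain covered. At most $m2^{t+k}\le4^{t+k}$ cells are added, so at time $u$ there are at most $4^u$ cells.

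We claim that if the cells removed at times $u,\dots,v-1$ all have dimension at most $j$, then $v<A_{2j+3}(u)$. For $j=0$ we have $v\le u+4^u<A_3(u)$.

For $j>0$, no cell of dimension $j$ is created in this period, so at most $4^u$ such cells are removed. These removals divide the period into at most $4^u+1$ possibly empty parts, to which the claim for $j-1$ applies. Thus

$$v<A_{2j+1}^{[4^u+1]}(u)\le A_{2j+2}(4^u+1)\le A_{2j+2}^{[2]}(u)\le A_{2j+3}(u).$$

The case $j=m$, $u=t$ gives $t+K<A_{2m+3}(t)$. ∎

For $\beta(\varepsilon)=\sqrt\varepsilon$, the choice suggested in [10], the right-hand side of (4.3) is large whenever very small weights are created. This gives a much better bound.

**THEOREM 4.3.** *Assume $(\mathrm H_d)$, let $\beta(\varepsilon)=\sqrt\varepsilon$, and let $b$ be an integer with $b\ge\max\big(1,Y_0,\log_2(4m^2M/(\tau\sigma^2))\big)$. Then the multiplicative method stops after at most $4(51b)^{(48b)^m}$ updates.*

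*Proof.* Let $K$ be the number of updates. For $k<K$, write the right-hand side of (4.3) as $2^{h_k}$. Then $h_k\ge1$ and $16^{h_k}\ge\sigma^2/(4m^2\varepsilon_k)$, so (4.2) gives $Y_{k+1}\le4h_k+b$.

Since $|r_i|\le2^{Y_k}$, (2.5) gives $\sigma\beta'(\varepsilon_k)\le2m4^{Y_k}$, and hence $h_k\le Y_k+1$. The numbers $Z_k:=Y_k+b$ therefore satisfy

$$Z_0\le2b,\qquad Z_k\ge b,\qquad Z_{k+1}\le\min(6bh_k,\,8Z_k).\tag{4.4}$$

Call $k<K$ *regular* if $Z_{k+1}\ge Z_k/2$, and let $J$ be the number of regular indices. From $b\le Z_K\le2b\,8^J2^{J-K}$ we get $K\le4J+1$.

For regular $k$, (4.4) gives $h_k\ge2\eta_k$, where $\eta_k:=Z_k/(24b)$. We color $k$ by the sign pattern of $\lambda^k$ and the integers $c_i=\lfloor y_i^k/\eta_k\rfloor<24b$. There are at most $(48b)^m$ colors. If $k<l$ have the same color, then by (4.3) there is an $i$ with

$$c_i\eta_l\le y_i^l\le y_i^k-2\eta_k<(c_i-1)\eta_k.$$

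Hence $Z_l<(1-\frac1{24b})Z_k$.

At the $j$th regular index we have $Z_k\le2b\,8^{j-1}$. A color that first appears there thus occurs at most $1+24b\ln(2\cdot8^{j-1})\le50bj$ times. Let $S_i$ count the indices that carry one of the first $i$ colors to appear. The next color first appears at a position $j\le S_i+1$, so $S_{i+1}+1\le51b(S_i+1)$. It follows that $J+1\le(51b)^{(48b)^m}$. ∎

## 5. Counters and clocks.

For the lower bound we need very long sequences in which every later vector is clearly smaller than an earlier one in some component, although all components move slowly. We use nested counters, as in the Petri net constructions of Mayr and Meyer [13]. Three further components, called clocks, take care of times that are close together.

**LEMMA 5.1.** *Let $p\ge0$ and $L\ge1$ be integers. There are an integer $K\ge A_p(2)$ and $p+4$ sequences $(a^k)_{k=0}^K$ of nonnegative integers, namely $p+1$ counters and three clocks, each with $a^0\le11L$ and $|a^{k+1}-a^k|\le1$, such that whenever $0\le k$ and $k+2\le l\le K$, at least one of the following holds:*

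(a) *Some clock satisfies $a^{k+1}=a^k-1$ and $a^l\le a^k-2$.*

(b) *Some counter satisfies $a^l\le a^k-L$.*

*Proof.* Number the counters $0,\dots,p$. Counter $p$ starts at $2L$ and the others start at zero. The steps are grouped into rounds $t=2,3,\dots$, and the process ends when all counters are zero at the end of a round.

In round $t$, the nonzero counter with the smallest number $i$ is *active*. The round has three phases:

1. In each of $L$ steps, counter $i$ decreases by one.
2. In each of $2tL$ steps, counter $i-1$ increases by one. If $i=0$, no counter moves during these steps.
3. In each of $L$ steps, counter $i$ decreases by one.

The round has length $T_t=2(t+1)L$, and between rounds all counters are multiples of $2L$.

Suppose that counter $i$ is active in round $t$. Let $H_i(t)$ be the number of the next round at whose start the counters below $i$ all vanish, the end of the process being counted as the start of a round. Then $H_0(t)=t+1$ and $H_i(t)=H_{i-1}^{[t]}(t+1)$. By induction, $H_i(t)$ is finite and at least $A_i(t)$. The last round has length $2H_p(2)L$, so the total number $K$ of steps is at least $A_p(2)$.

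The clocks serve the rounds in cyclic order. The clock of round $t$ has the value $T_t+1$ when that round begins. It decreases by one in every step of round $t$ and in the first step of round $t+1$. It stays at zero until phase 1 of round $t+1$ ends, then rises in unit steps to $T_{t+3}+1$ and waits. There is enough time for this, since

$$T_{t+1}-L+T_{t+2}=(4t+9)L\ge T_{t+3}+1.$$

The initial values of the clocks are $T_2+1$, $T_3+1$, and $T_4+1\le11L$.

Now let the step from $k$ to $k+1$ belong to round $t$. Let $k'$ be the time at which phase 1 of round $t+1$ ends, or $k'=K$ if there is no such round. If $l\le k'$, then (a) holds for the clock of round $t$.

If $l>k'$, the interval $[k,l]$ contains a complete phase 1 or 3. Let $j$ be the largest number of a counter that is decreased in such a complete phase. Suppose that counter $j$ increases during $[k,l]$. This happens in phase 2 of a round with active counter $j+1$. If that round is $t$, its phase 3 lies in $[k,l]$. If it is a later round, its phase 1 lies in $[k,l]$. Both cases contradict the choice of $j$. Hence (b) holds for counter $j$. ∎

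## 6. An example with Ackermann many updates.

We now consider the problem

$$\begin{array}{ll}\min&f(x)\\ \text{s.t.}&x\in[-1,1]^m,\quad F(x):=x=0.\end{array}\tag{6.1}$$

Its only multiplier is $\lambda^*=\nabla f(0)$, and $(\mathrm H_d)$ holds.

**THEOREM 6.1.** *There are absolute constants $c,C>0$ with the following property. Let $\beta(\varepsilon)=\varepsilon$, and fix $\sigma>0$, $q\ge0$, and $\bar\varepsilon>0$. For every sufficiently large $m$ there are a strongly convex $f\in C^\infty(\mathbb R^m)$ with $\|\nabla f\|_\infty\le C$ on $[-1,1]^m$ and a vector $\lambda^0>0$ with*

$$C^{-1}m^{-11}\lambda^*\le\lambda^0\le C\lambda^*$$

*such that, for every $\tau$ satisfying (4.1), the multiplicative method for (6.1) behaves as follows. In each iteration $k<A_{\lfloor cm\rfloor}(2)$ the minimizer of $f_\sigma$ is unique, the safeguard in (4.2) is inactive, and*

$$\|F(x^k)\|_\infty\ge C^{-1}m^{-11},\qquad C^{-1}\lambda^k\le\lambda^{k+1}\le C\lambda^k.$$

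We prescribe the iterates and then find $f$ by convex interpolation, a familiar device in worst-case analysis [17].

The obstacle is (2.6). A decrease in a component of $\lambda$ counts against every later estimate in which that component is large again. We therefore arrange the components in pairs whose entries take turns in being the smaller one. Such a pair can shrink geometrically although the sum of its two relative changes is positive in every step.

*Proof. Step 1: The estimates.* Put $g=10^4$ and $N=\lfloor m/(100g^2)\rfloor$. We take $m$ so large that $\sigma\le m/2$ and

$$100g^2N\le m\le200g^2N.$$

Let $L$ be the least integer with $g^L\ge13m$. Apply Lemma 5.1 with $p=N-1$, and put

$$\varepsilon_k:=g^{-11L-2-k}.$$

Then $g^{-2}(13gm)^{-11}\le\varepsilon_0\le m^{-11}$, so $\varepsilon_k<\bar\varepsilon$ for large $m$.

The vectors $\lambda^0,\dots,\lambda^K$ consist of $5N$ pairs of components and of $m-10N$ components equal to one. The pairs are of two kinds.

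*Ordinary pairs.* Each of the $N$ counters is represented by one pair, and each clock by $N$ identical pairs. At time $k$, a pair that represents the sequence $(a^k)$ has the entries $g^{-a^k}$ and $4g\cdot g^{-a^k}$ in some order. The order is kept in a step with $a^{k+1}=a^k-1$ and reversed in every other step. Thus the smaller entry is multiplied by $g$, $4g$, or $4$ according as $a^{k+1}-a^k$ equals $-1$, $0$, or $1$.

*Shrinking pairs.* The other $N$ pairs are identical. Their entries at time $k$ are $g^{-k}$ and $g^{1-k}u_{k-1}$, and their order is reversed in every step. Here $u_{-1}=g$, and the numbers $u_k\in[g,30g]$ remain to be chosen. The smaller entry is multiplied by $u_k$.

For any such choice, the vectors $\lambda^k$ and $r^k:=\lambda^{k+1}/\lambda^k$ satisfy

$$g^{-11L-k}\le\lambda_i^k\le30g^2,\qquad(30g^3)^{-1}\le r_i^k\le30g.\tag{6.2}$$

Let $\theta_k$ be the unique root in $(0,1]$ of

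$$\theta+q\varepsilon_k^2\|r^k\|^2\theta^4=1.\tag{6.3}$$

It depends continuously on $u_k$. Since $1-\theta_k\le900qg^2m\varepsilon_0^2$, for large $m$ we have

$$1-\theta_k^2\le1/m,\qquad\theta_k^2\ge\theta_k^3\ge3/4.\tag{6.4}$$

We choose $u_0,u_1,\dots$ successively such that

$$\sum_i\left(\tfrac12\theta_k^3(r_i^k)^2-r_i^k\right)=\sigma.\tag{6.5}$$

To see that this is possible, first let $u_k=g$. An ordinary pair contributes at most $9g^2$ to the sum, a shrinking pair at most $g^2$, and a constant component at most $-\frac12$. The sum is then at most $37g^2N-(m-10N)/2<0$.

For $u_k=30g$, there are $N$ terms of size at least $300g^2$, and every term is at least $-1$. The sum is then at least $300g^2N-m\ge m/2\ge\sigma$. So the intermediate value theorem applies.

From (6.5) we get $\frac38\|r^k\|^2\le\sqrt m\,\|r^k\|+m/2$, and hence $\|r^k\|^2<10m$.

*Step 2: Four inequalities.* For $k<K$ define the linear function

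$$\ell_k(\nu):=\sum_i(\theta_k^2r_i^k-1)\frac{\nu_i}{\lambda_i^k},$$

and put $\lambda^*:=g^2e$. We claim that

$$\begin{aligned}\ell_k(\lambda^{k+1})&<10m,&\qquad\ell_k(\lambda^l)&\ge-1\quad(0\le l\le K),\\ \ell_k(\lambda^*)&\ge12mg^k,&\ell_k(\lambda^l)&\ge12m\quad(k+2\le l\le K).\end{aligned}\tag{6.6}$$

The first inequality follows from $\ell_k(\lambda^{k+1})\le\|r^k\|^2$.

For the others, let $\nu$ be $\lambda^*$ or some $\lambda^l$, and put $z=\nu/\lambda^k$. Consider one pair, and use the subscripts 1 and 2 for the positions of its smaller and its larger entry at time $k$. By (6.4), it contributes at least $(\frac34r_1^k-1)z_1-z_2$ to $\ell_k(\nu)$.

For an ordinary pair we have $z_2\le z_1$ and $r_1^k\ge4$. For a shrinking pair, the ratio of the larger entry to the smaller one always lies in $[g^2,30g^2]$, so $z_2\le30z_1$; moreover $r_1^k\ge g$. In both cases the contribution is at least

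$$r_1^kz_1/4>0.$$

By (6.4), the constant components together contribute at least $-1$ if $\nu=\lambda^l$, and at least $-g^2$ if $\nu=\lambda^*$. This proves $\ell_k(\lambda^l)\ge-1$.

Now note that $Ng^3/4\ge12.5\,m$ and $g^2\le m/2$. For $\nu=\lambda^*$, the shrinking pairs have $z_1=g^{k+2}$ and together contribute at least $12.5\,mg^k$. This gives the bound for $\ell_k(\lambda^*)$.

Finally let $\nu=\lambda^l$ with $l\ge k+2$. An ordinary pair has $z_1\ge g^{a^k-a^l}$. In case (a) of Lemma 5.1, the $N$ pairs of a clock have $r_1^k=g$ and $z_1\ge g^2$, so they contribute at least $12.5\,m$. In case (b), the pair of a counter contributes at least $g^L\ge13m$. This proves (6.6).

*Step 3: The objective.* For $k<K$ put

$$x^k:=\varepsilon_k(e-\theta_k^2r^k)/\lambda^k,\tag{6.7}$$

so that $\nu^Tx^k=-\varepsilon_k\ell_k(\nu)$ for all $\nu$. From (6.2) and the bound for $\ell_k(\lambda^*)$ we obtain

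$$12\varepsilon_0/g^2\le\|x^k\|_\infty\le30/g<1.\tag{6.8}$$

Put $x^*:=0$ and consider the affine functions

$$P_k(x):=-m\varepsilon_k+x^T\lambda^{k+1}\quad(k<K),\qquad P_*(x):=m\varepsilon_0+x^T\lambda^*.$$

By (6.6) we have $P_k(x^k)>-11m\varepsilon_k$, whereas

$$\begin{aligned}P_l(x^k)&\le-gm\varepsilon_k+\varepsilon_k&&(l<k),\\ P_l(x^k)&\le-12m\varepsilon_k&&(l>k),\\ P_*(x^k)&\le-11m\varepsilon_0.\end{aligned}$$

Also $P_*(0)>0>P_l(0)$ for all $l<K$. Thus for every $j\in\{0,\dots,K-1,*\}$, the function $P_j$ is strictly the largest at $x^j$.

Consequently, for small $\eta>0$ the strongly convex function

$$\max_j\left(P_j(x)+\eta\|x-x^j\|^2\right)$$

coincides near $x^j$ with its $j$th term. Let $f$ be its convolution with a smooth, radially symmetric probability density of sufficiently small support. Then $f$ is smooth and strongly convex, and

$$\nabla f(x^k)=\lambda^{k+1},\qquad\nabla f(0)=\lambda^*.$$

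By (6.2), $\|\nabla f\|_\infty\le31g^2$ on $[-1,1]^m$ if $\eta$ is small.

*Step 4: The run of the method.* Consider $f_\sigma$ with $(\rho,w)=(\lambda^k,e)$. By (6.7) and (6.3), the quantities (2.3) at $(x^k,\varepsilon_k)$ are $\theta=\theta_k$, $r=r^k$, and $\mu=\lambda^{k+1}$. By (2.4) and (6.5), the gradient of $f_\sigma$ vanishes there.

For $\varepsilon>0$ and $q\Delta<1$, the middle term of (2.2) equals

$$\sum_{j\ge0}q^j\,\frac{\big(\|\varepsilon e-\lambda^kx\|^{j+1}\big)^2}{2\varepsilon}.$$

Each summand is jointly convex, being a nonnegative multiple of the square of a nonnegative convex function divided by $\varepsilon$. The sum tends to zero along segments that end at $(0,0)$, which is the only other point where $f_\sigma$ is finite. Hence $f_\sigma$ is convex, all its minimizers are global, and $(x^k,\varepsilon_k)$ is one of them.

Since $f$ is strictly convex, all minimizers have $x=x^k$. Since $x^k\ne0$, the summand with $j=0$ is strictly convex in $\varepsilon$. So the minimizer is unique.

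By (4.1), $\tau\le\sigma/(4m)<1$, and (6.2) gives $\lambda_i^{k+1}>\tau\varepsilon_k$. The safeguard is therefore inactive, and by induction the method generates $\lambda^0,\dots,\lambda^K$. Since $K\ge A_{N-1}(2)$, the theorem follows from (6.2) and (6.8), with $c=10^{-11}$. ∎

*Remark.* We have made no effort to find good constants. For these problems one can take $M=O(m)$ in $(\mathrm H_d)$, since $f$ varies by $O(m)$ on the box and $\|\lambda^0\|_1=O(m)$. With $\tau=\sigma/(4m)$ and large $m$, Theorems 6.1 and 4.2 show that the number of updates needed to bring the violation below $C^{-1}m^{-11}$ lies between

$$A_{\lfloor cm\rfloor}(2)\qquad\text{and}\qquad A_{2m+3}(m).$$

By Theorem 3.1, the additive method solves the same problems exactly with $O(\log m)$ updates.

Independence of scaling can be had at little cost by applying the additive method to the constraints $\lambda_i^0F_i(x)=0$. For any problem (2.1) with a multiplier $\lambda^*$, this needs at most $\log_2(1+\|\lambda^*/\lambda^0\|^2/(2s))$ updates.

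## 7. More general constraints.

Suppose now that the constraints with indices in a set $I$ are inequalities $F_i(x)\ge0$, where $F_i$ is concave and continuously differentiable. As in [10, section 7], we write them as $F_i(x)-\xi_i=0$ with slack variables $\xi_i\ge0$, and apply both methods to the resulting problem. Its dual function is given by the formula of section 2 if $\nu_i\ge0$ for all $i\in I$, and equals $-\infty$ otherwise.

**THEOREM 7.1.** *For a feasible problem of this form, Theorem 3.1 remains valid. If $(\mathrm H_d)$ holds and $\lambda_i^0>0$ for $i\in I$, then Theorems 4.1–4.3 remain valid as well. Here (4.1) refers to the original $F$, and $F(x^k)$ in Theorem 4.2 is replaced by the residual of the equations with slack variables.*

*Proof.* Minimizers exist, since $f_\sigma$ is lower semicontinuous and coercive in the slack variables. A minimizer with $\varepsilon=0$ gives a local and hence a global solution of the convex program.

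At a minimizer with $\varepsilon>0$, the derivative of $f_\sigma$ with respect to $\xi_i$ is $\mu_i$, so $\mu_i\ge0$ for $i\in I$. The Lagrangian with multiplier $\mu$ is therefore convex in $(x,\xi)$, and the proof of Lemma 2.1 applies.

Both methods keep their estimates in the set where $d$ is finite. On this set $d$ has the Lipschitz constant $\max_X\|F\|_1$ with respect to the maximum norm. The proofs of the four theorems now carry over without change. ∎
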